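# The Price of Rewriting: Schedule Matching Reduces Uniform Diffusion to Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform diffusion models (UDMs) can rewrite tokens, and their training objective contains a schedule-matching loss that vanishes for masked diffusion. We ask how much of the power of rewriting remains once the schedule has been learned. We prove that a UDM with $W$ workspace tokens and schedule-matching loss $K$ is reproduced, with probability almost $e^{-K}$, by a chain of thought of $O(W)$ tokens. This holds for every noise schedule and any polynomial number of steps. For decision problems with error $\varepsilon$, the threshold is sharp at $K=\ln\frac1{2\varepsilon}$. With constant vocabulary and workspace, a UDM computes exactly $\mathsf{TC}^0$ below the threshold and exactly $\mathsf{NC}^1$ above it. If the schedule divergence is taken in the reverse direction, a square-root law holds instead: $K$ nats are worth at most $O(W+\sqrt{WK})$ tokens of thought. For $\mathsf{AC}^0$ denoisers, both results give unconditional and nearly tight bounds for parity. The simulations extend to every fixed continuous-time Markov noise on a finite vocabulary.

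## 1 Introduction

Masked diffusion models (MDMs) fix each token once, while uniform diffusion models (UDMs) may change it many times [3]. Revision is known to add computational power. Yang et al. [17] and Jiang et al. [8] show that it lets a model reuse its workspace. Jiang et al. [8] and Zhang et al. [19] also separate samplers with and without revision by their number of rounds. In these results the network changes any token whenever it chooses.

A diffusion model is trained to change tokens at particular times. Amin et al. [2] isolate a term $\mathcal L_{\rm when}$ of the evidence lower bound (ELBO) that compares the model's jump times with those of the noising process. Zhou et al. [20] compute this term for UDMs and show that it is zero for MDMs. They also prove that a constant-size rewritable workspace suffices for $\mathsf{NC}^1$, and they read the two facts as a trade-off between optimization and expressivity. However, their $\mathsf{NC}^1$ construction uses argmax decoding, and its schedule loss is not examined. This leaves a question: **can a UDM that has learned its schedule still profit from rewriting?**

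Measured against chain of thought (CoT) of comparable length, it cannot. We show that an $e^{-\mathcal L_{\rm when}}$ fraction of the runs of any UDM, up to a small additive error, can be generated by a CoT only a constant factor longer than the workspace. We then locate the exact loss at which the full power of rewriting returns. We also determine the cost of additional sequential steps when the divergence is reversed, and show that other Markov noise obeys the same upper bounds.

The closest earlier result in spirit is due to Liu [12]. It contrasts Gaussian diffusion with an exact score against diffusion with an unconstrained score, and leaves the intermediate case open. Svete and Sabharwal [16] give limitations of MDMs with exact conditionals and uniform unmasking. Nafez and Henderson [13] and Yu et al. [18] bound the probability that one ancestral step revises a token. Those bounds depend on the noise schedule and approach one on steep schedules. We make no assumption on the noise schedule or on the accuracy of the predicted tokens. Our only hypothesis concerns the law of the jump times.

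## 2 Preliminary

### 2.1 Diffusion Language Models

The prompt $x\in\{0,1\}^n$ is never corrupted. The workspace holds $W$ tokens from a vocabulary $\mathcal V$ of size $V\ge2$. A noise schedule is any grid $0=\sigma_0<\dots<\sigma_T=1$ independent of $x$. Throughout, $V,W,T\le\operatorname{poly}(n)$, and $\log$ has base two. Put $\alpha_k=1-\sigma_k$ and $\rho_k=\alpha_k/\alpha_{k-1}$. Forward step $k$ keeps each token independently with probability $\rho_k$ and otherwise resamples it uniformly.

The reverse process starts from a uniform $X_T$. At step $k=T,\dots,1$, the denoiser proposes a clean token for each position $i$:
$$a_k^i=f(x,k,i,X_k,\xi_k^i).$$
The seeds $\xi_k^i$ are independent strings of polynomial length, with arbitrary laws that do not depend on $x$. Each $X_{k-1}^i$ is then drawn independently from the forward posterior $b_k(\cdot\mid X_k^i,a_k^i)$, where
$$
b_k(y\mid z,a)=\frac{\left(\rho_k\mathbf 1_{y=z}+\frac{1-\rho_k}{V}\right)\left(\alpha_{k-1}\mathbf 1_{y=a}+\frac{\sigma_{k-1}}V\right)}{\alpha_k\mathbf 1_{z=a}+\frac{\sigma_k}V}.\tag{1}
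$$
This is the ancestral sampler for the parameterization of [20]. The plug-in parameterization is also such a mixture, after the prediction is reweighted [6].

The *transition schedule* of a run is $S=\{(k,i):X_{k-1}^i\ne X_k^i\}$. Under the forward law $p$, whatever the data, each pair belongs to $S$ independently with probability $\mu_k=(1-1/V)(1-\rho_k)$. Writing $q_x$ for the law of the sampler, we define
$$
\mathcal L_{\rm when}(x)=D_{\rm KL}\big(p(S)\,\|\,q_x(S)\big),\qquad
\mathcal L_{\rm rev}(x)=D_{\rm KL}\big(q_x(S)\,\|\,p(S)\big).
$$
The first is the loss of [2, 20], taken on the grid that the sampler visits. Both are totals over the workspace, in nats. Without an argument they denote the maximum over $x$. Our upper bounds use only the number of changes in each step, so they also hold if $S$ omits the positions.

### 2.2 Circuit Complexity

All circuits are nonuniform. Constant-depth transformers of polynomial width correspond to $\mathsf{AC}^0$ at constant precision and to $\mathsf{TC}^0$ at logarithmic fixed-point precision [11]. As in [8, 19], we model the network by a circuit. The denoiser $f$ and a readout $\operatorname{out}(x,X_0)\in\{0,1\}$ belong to a class $\mathcal C\in\{\mathsf{AC}^0,\mathsf{TC}^0\}$. A UDM has *error* $\varepsilon$ if, on every prompt, the readout is wrong with probability at most $\varepsilon$.

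We compare UDMs with two other models.

- A *CoT of length $\ell$* appends tokens $y_1,\dots,y_\ell$ and then produces an output. Each token, and the output, is computed in $\mathsf{TC}^0$ from $x$ and the earlier tokens. The circuits may be drawn at random, independently of $x$, subject to common size and depth bounds.
- An *overwrite machine* starts from a fixed $Z_0\in\mathcal V^W$, iterates $Z_d=F(x,d,Z_{d-1})$ for polynomially many steps, and applies a readout. Here $F$ and the readout are deterministic circuits in $\mathcal C$. This is the decoding model of the $\mathsf{NC}^1$ construction in [20].

For polynomial vocabularies and $\mathsf{TC}^0$ circuits, $\mathsf{CoT}[w]$ denotes the languages decided with error $1/3$ by a CoT of length $O(w)$. Likewise, $\mathsf{RW}[w]$ denotes those decided by overwrite machines with $O(w)$ tokens.

## 3 Schedule–Expressivity Trade-off

### 3.1 Schedule Matching Removes the Gain from Rewriting

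**Theorem 3.1.** *For every UDM and every $\eta\in(0,1)$, there is a CoT over the same vocabulary, of length $O(W+\log(1/\eta))$, with the following property. On every prompt $x$, it can be coupled with the sampler so that it outputs either $X_0$ or a failure symbol $\bot$, and*
$$\Pr[\text{the CoT outputs }X_0]\ \ge\ e^{-\mathcal L_{\rm when}(x)}-\eta .$$
*The constant in the length is absolute.*

By data processing, $\mathcal L_{\rm when}$ is at most the excess of the negative ELBO over the data entropy. The theorem therefore applies to every model whose ELBO is close to optimal.

Listing the changes of a run would not prove it. A perfectly matched run makes $\Theta(W\log T)$ changes on the linear schedule and up to $\Theta(WT)$ on others, and naming one change takes $\log(WT)$ bits. For a binary vocabulary, the theorem allows $O(W)$ bits in total. We use two facts instead. Most changes at high noise are dictated by the sampler's own randomness and need no record. At low noise the denoiser has many opportunities to write, but a matched schedule uses so few of them that their times compress to $O(W)$ bits.

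For large vocabularies, a CoT of length $W$ is already available at zero loss.

**Theorem 3.2.** *Consider a CoT of length $W$ over an alphabet $\Sigma$ that is deterministic except for a first token drawn independently of $x$. Let $T=\lceil W^2/\eta\rceil$ and $V\ge4W^2|\Sigma|(1+\ln T)/\eta$. A UDM with $W$ tokens, a $\mathsf{TC}^0$ denoiser and schedule $\sigma_k=k/T$ simulates it with failure probability at most $\eta$, and has $\mathcal L_{\rm when}=\mathcal L_{\rm rev}=0$.*

### 3.2 The Threshold Is Sharp

Suppose the UDM has error $\varepsilon$. In Theorem 3.1, the probability of a right answer then exceeds that of a wrong answer by at least $e^{-\mathcal L_{\rm when}}-\eta-2\varepsilon$. This can be made positive whenever $\mathcal L_{\rm when}<\ln\frac1{2\varepsilon}$. The next theorem shows that any larger loss permits unrestricted rewriting.

**Theorem 3.3.** *Fix $\varepsilon\in(0,\frac12)$ and $K>\ln\frac1{2\varepsilon}$. Every overwrite machine with $W$ tokens and $D$ steps is simulated with error $\varepsilon$ by a UDM with $W+O(1)$ tokens, $D+1$ steps and $\mathcal L_{\rm when}\le K$. The vocabulary and the circuit class are unchanged.*

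Together these results determine the complexity classes on both sides.

**Theorem 3.4.** *Fix $\varepsilon\in(0,\frac12)$ and $K\ge0$, and let $1\le w(n)\le\operatorname{poly}(n)$. The languages decided with error $\varepsilon$ by UDMs with $\mathcal L_{\rm when}\le K$ are exactly the following.*

| Denoiser | $V$ | $W$ | $K<\ln\frac1{2\varepsilon}$ | $K>\ln\frac1{2\varepsilon}$ |
|---|---|---|---|---|
| $\mathcal C$ | $O(1)$ | $O(1)$ | $\mathcal C$ | $\mathsf{NC}^1$ |
| $\mathcal C$ | $O(1)$ | $O(\log n)$ | $\mathcal C$ | $\mathsf{L/poly}$ |
| $\mathsf{TC}^0$ | $\operatorname{poly}(n)$ | $O(w)$ | $\mathsf{CoT}[w]$ | $\mathsf{RW}[w]$ |

Thus, unless $\mathsf{TC}^0=\mathsf{NC}^1$, the ancestral sampler attains the expressivity found in [20] only by mismatching its schedule. The necessary loss diverges as the error tends to zero. For $\mathcal C=\mathsf{AC}^0$, the classes on the two sides differ unconditionally.

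### 3.3 The Reverse Divergence Obeys a Square-Root Law

The loss $\mathcal L_{\rm when}$ averages over forward schedules. It charges a model for how often it leaves the typical schedules, and hardly at all for how far it goes. Theorem 3.3 exploits this. The reverse divergence averages over the model's own runs, and it gives a gradual trade-off.

**Theorem 3.5.** *Fix $\eta\in(0,1)$.*

*(a) Every UDM can be coupled with a CoT over the same vocabulary, of length*
$$O_\eta\Big(W+\sqrt{W\mathcal L_{\rm rev}}\Big),$$
*that outputs $X_0$ with probability at least $1-\eta$ and outputs $\bot$ otherwise.*

*(b) Consider an overwrite machine with one token from $\Sigma$ and $D\ge W$ steps. For $V\ge4WD|\Sigma|/\eta$, a UDM with $W$ tokens and the same circuit class simulates it with error $\eta$ and $\mathcal L_{\rm rev}=O_\eta(D^2/W)$.*

Even a reverse divergence of $O(1)$ nats *per token* therefore leaves the model within a CoT of length $O(W)$. For $\mathsf{AC}^0$ denoisers, parity shows that both trade-offs are real, without any complexity assumption.

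**Theorem 3.6.** *Consider UDMs with $\mathcal C=\mathsf{AC}^0$ that compute the parity of $n$ bits with constant error $\varepsilon\in(0,\frac12)$.*

*(a) If $\mathcal L_{\rm when}\le K$ for a constant $K<\ln\frac1{2\varepsilon}$, then $W\ge n/\log^{O(1)}n$. For $K>\ln\frac1{2\varepsilon}$, a workspace $W=O(1)$ suffices.*

*(b) Every such UDM satisfies $W(W+\mathcal L_{\rm rev})\ge n^2/\log^{O(1)}n$. For each $W\le n$, there is one with $\mathcal L_{\rm rev}=O(n^2/W)$.*

### 3.4 Changing the Noise Does Not Help

One might hope that another noising process combines a matched schedule with useful rewriting. Let $R$ be any Markov generator on a fixed finite vocabulary, possibly reducible. This includes masking, fixed mixtures of masking and uniform noise, and structured noise as in [2].

Let $P_u=e^{uR}$, choose any grid $0=u_0<\dots<u_T\le\infty$, and put $\Delta_k=u_k-u_{k-1}$. We replace (1) by
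$$b_k(y\mid z,a)=\frac{P_{u_{k-1}}(a,y)\,P_{\Delta_k}(y,z)}{P_{u_k}(a,z)}.$$
Proposals must be *admissible*, meaning $P_{u_k}(a,z)>0$. The sampler starts from any prompt-independent law supported on recurrent tokens, such as a stationary law. The forward law $p(S)$ may come from any data distribution, which may depend on $x$.

**Theorem 3.7.** *Theorems 3.1 and 3.5(a) hold for every such process, with the constants in the CoT length also depending on $R$.*

## 4 Conclusion

Learning the transition schedule removes the workspace advantage of rewriting. Below $\ln\frac1{2\varepsilon}$ nats of schedule loss, a UDM decides no more than a CoT of comparable length, and above that value it can overwrite freely. This supports the design of Lookahead Editing [20], which keeps its rewritable state outside the diffusion path. No fixed Markov noise can supply that power inside the path while matching its schedule.

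These are statements about expressivity. The simulating CoT uses a polynomially larger nonuniform network, and our denoisers carry no state between steps other than $X_k$. The results leave intact the advantages in the number of parallel rounds studied in [5, 8, 19].

# Appendix

## A Proof of Theorem 3.1

We draw all of the sampler's randomness in advance and call it the *tape*. The tape is independent of $x$. It fixes $X_T$, the seeds, and maps $\Phi_{k,i}$ such that $X_{k-1}^i=\Phi_{k,i}(X_k^i,a_k^i)$. It also specifies a *default* map $\phi_{k,i}:\mathcal V\to\mathcal V$ for each pair, and it labels some pairs as *writes* and some others as *checks*.

A pair $(k,i)$ is a *deviation* if $X_{k-1}^i\ne\phi_{k,i}(X_k^i)$. We order pairs by decreasing $k$ and then by increasing $i$. Each step has a *level* $j(k)\in\{0,1,\dots\}$, which is nondecreasing in this order. Put
$$c(S)=\sum_{(k,i)\in S}j(k).$$
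The argument uses three properties, for a constant $C$.

- **(T1)** Deviations occur only at writes and checks. The default at a write is the identity. Given the tape, the new token of a deviation at a check can be named with $C$ bits.
- **(T2)** Pairs are writes independently, and each level contains at most $CW$ writes in expectation. For every $\Lambda\ge W$, the number of checks exceeds $C\Lambda\log V$ with probability at most $e^{-\Lambda}$.
- **(T3)** $\mathbb E_p\,2^{c(S)/2}\le e^{CW}$.

We will use that a sum $N$ of independent indicators satisfies
$$\Pr[N>t]\le e^{-t}\,\mathbb Ee^{N}\le e^{2\mathbb EN-t}.\tag{2}$$

**Lemma A.1.** *Every UDM has a tape satisfying (T1)–(T3) with an absolute constant $C$.*

*Proof.* Let $r_k=(1-\rho_k)\sigma_{k-1}/\sigma_k$. For each pair, independently draw a uniform token $U$ and one of four marks.

| Mark | Probability | $\Phi(z,a)$ | $\phi(z)$ |
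|---|---|---|---|
| write | $w_k=(\sigma_k-\sigma_{k-1})/\sigma_k$ | $a$ | $z$ |
| check | $v_k=r_kV\alpha_k/(V\alpha_k+\sigma_k)$ | $z$ if $a=z$, else $U$ | $z$ |
| refresh | $r_k-v_k$ | $U$ | $U$ |
| idle | $\rho_k\sigma_{k-1}/\sigma_k$ | $z$ | $z$ |

For $a\ne z$, expanding (1) gives
$$b_k(y\mid z,a)=w_k\mathbf 1_{y=a}+\frac{r_k}V+\frac{\rho_k\sigma_{k-1}}{\sigma_k}\mathbf 1_{y=z},$$
which is the three-way split also used in [13]. For $a=z\ne y$, it gives
$$b_k(y\mid z,z)=\frac{(1-\rho_k)\sigma_{k-1}}{V(V\alpha_k+\sigma_k)}=\frac{r_k-v_k}V.$$
So the table realizes (1). Property (T1) holds because a deviation at a check produces $U$.

Set $j(k)=\lfloor\log(1/\sigma_k)\rfloor$. On level $j$ we have $\sigma_k>2^{-j-1}$, and the increments $\sigma_k-\sigma_{k-1}$ sum to at most $2^{-j}$. Hence $\sum w_k\le2$ on each level. Since $s\mapsto Vs/(1+(V-1)s)$ is increasing,
$$
\sum_kv_k\le\sum_k\frac{V(\alpha_{k-1}-\alpha_k)}{1+(V-1)\alpha_{k-1}}\le\int_0^1\frac{V\,ds}{1+(V-1)s}\le2\ln V .
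$$
Together with (2), this proves (T2).

On a level $j\ge1$ we have $\alpha_{k-1}\ge\frac12$, so $\mu_k\le2(\sigma_k-\sigma_{k-1})$. These probabilities sum to at most $2^{1-j}$. By independence,
$$\mathbb E_p\,2^{c(S)/2}\le\exp\Big(W\sum_{j\ge1}2^{1-j}2^{j/2}\Big)\le e^{5W}.\qquad\square$$

Number the writes $1,2,\dots$ in order, and number the checks separately. We call these numbers *ranks*. The *transcript* of a run has one record for each deviation, in order, followed by an end marker. A record contains:

- the type of the deviation, write or check;
- its *gap* in binary, which is its rank minus the rank of the previous deviation of that type (or minus zero if there is none);
- the new token, named as in (T1) in the case of a check.

Fields and records are separated by delimiters, and each symbol is encoded by a fixed number of bits.

**Lemma A.2.** *Let $\Lambda\ge W$. Except on a set of tapes of probability at most $2e^{-\Lambda}$, the transcript on every prompt has $O\big((\Lambda+\sqrt{\Lambda c(S)})\log V\big)$ bits.*

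*Proof.* Let $C_1=2C+2$. By (2), the number of writes on levels $0,\dots,j$ exceeds $C_1\Lambda(j+1)$ with probability at most $e^{-2\Lambda(j+1)}$. These bounds sum to at most $e^{-\Lambda}$. Exclude these tapes, and also those with more than $C\Lambda\log V$ checks.

A check record with gap $g$ takes $O(g)$ bits. The gaps sum to at most the number of checks, so the check records take $O(\Lambda\log V)$ bits.

Let $m_1<\dots<m_M$ be the ranks of the write deviations, with gaps $g_1,\dots,g_M$, and assume $M\ge1$. At most $C_1\Lambda$ of them lie on level zero, each with rank at most $C_1\Lambda$. A write deviation on level $j\ge1$ has rank at most $2C_1\Lambda j$, and it belongs to $S$ by (T1). Therefore
$$N:=\sum_{s=1}^Mm_s=\sum_{s=1}^M(M-s+1)g_s\le C_1^2\Lambda^2+2C_1\Lambda c(S).$$
The ranks are distinct, so $M\le\sqrt{2N}$. The AM–GM inequality gives $M!\prod_sg_s\le(N/M)^M$, and hence
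$$\prod_sg_s\le\Big(\frac{N^{M/2}}{M!}\Big)^2\le e^{2\sqrt N}.$$
The write records thus take $O(M\log V+\sum_s\log g_s)=O(\sqrt N\log V)$ bits. $\square$

The next lemma combines parallel verification of a draft, as in speculative decoding [10], with the enumeration argument of [11].

**Lemma A.3.** *Fix a tape and a budget of $B$ bits.*

*(a) The transcript determines $X_0$. For each string $\tau$, the predicate "the transcript on $x$ is $\tau$" has a $\mathcal C$ circuit, with size and depth bounds independent of $\tau$ and the tape.*

*(b) A deterministic CoT of length $O(1+B/\log V)$ outputs $X_0$ if the transcript has at most $B$ bits, and outputs $\bot$ otherwise.*

*Proof.* (a) Applying the recorded deviations, and the defaults elsewhere, turns $\tau$ into a trajectory $\tilde X$ that does not depend on $x$. If $\tau$ is not a valid encoding of the deviations of such a trajectory, the predicate is false. Otherwise it is the conjunction, over all pairs, of
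$$\tilde X_{k-1}^i=\Phi_{k,i}\big(\tilde X_k^i,\,f(x,k,i,\tilde X_k,\xi_k^i)\big).$$

(b) Transcripts have polynomial length, so we may assume that $B$ is polynomial. We first show that the next bit of the transcript is computable in $\mathsf{TC}^0$ from $x$ and the preceding bits.

Parse the complete records. Iterated addition of the gaps, which is in $\mathsf{TC}^0$ [15], gives their ranks, and a table converts ranks to pairs. For every $(k,i)$, find the last recorded deviation at position $i$ in a step larger than $k$. Push its new token, or $X_T^i$ if there is none, through the intervening default maps to obtain $\tilde X_k^i$. This is a lookup in a hardwired table with $O(WT^2V)$ entries.

Now evaluate $f$ and $\Phi$ on these states at all pairs in parallel. Select the first pair, after the last recorded one, whose result differs from the default. If the next true deviation is at step $k^*$, then $\tilde X_k=X_k$ for all $k\ge k^*$, so the selected pair is that deviation. If no deviation remains, then $\tilde X=X$ and no pair is selected. In either case we can form the next record or the end marker, and read off the required bit. After the end marker we pad with zeros.

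Each CoT token stores $\lfloor\log V\rfloor$ bits. To compute it, test all of the at most $V$ candidate blocks in parallel. Exactly one block agrees in every bit with the next-bit circuit. After $\lceil B/\lfloor\log V\rfloor\rceil$ tokens, output $\tilde X_0$ if the transcript ended within $B$ bits, and $\bot$ otherwise. $\square$

We can now prove the theorem. Set $\delta=(\eta/6)^2$ and $\Lambda=W+\ln(1/\delta)$. By (T3) and Markov's inequality, there is a constant $C_2$ such that the event $A=\{c(S)\le C_2\Lambda\}$ has $s:=p(A)\ge1-\delta$.

Let $t=q_x(A)$, and let $h$ be the binary entropy in nats. Data processing gives
$$\mathcal L_{\rm when}(x)\ge s\ln(1/t)-h(s).$$
We have $t^s\le st+1-s\le t+\delta$ and $h(s)\le2\sqrt\delta$. Therefore
$$
t\ge e^{-\mathcal L_{\rm when}(x)-h(s)}-\delta\ge e^{-\mathcal L_{\rm when}(x)}-3\sqrt\delta=e^{-\mathcal L_{\rm when}(x)}-\eta/2 .
$$
Lemma A.2 excludes tapes of probability at most $2\delta\le\eta/2$. Hence, for some $B=O(\Lambda\log V)$ and every $x$,
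$$\Pr[\text{the transcript has at most }B\text{ bits}]\ge e^{-\mathcal L_{\rm when}(x)}-\eta.\tag{3}$$
Drawing a random tape and running the CoT of Lemma A.3(b) completes the proof. $\square$

## B Proof of Theorem 3.2

Identify $G=\{1,\dots,W\}\times\Sigma$ with a subset of $\mathcal V$. Start from the exact posterior denoiser for data uniform on $G^W$. It acts on each position separately, so its sampler is the exact time reversal of the forward process. Its seed can list an independent proposal for each possible current token.

We change this denoiser only at positions whose token is outside $G$. If the tokens currently in $G$ are $(1,y_1),\dots,(m,y_m)$ in some order, propose $(m+1,y_{m+1})$, where $y_{m+1}$ is the next CoT token. When $m=0$, draw $y_1$ from the seed. In all other configurations, propose a fixed element of $G$. This denoiser is in $\mathsf{TC}^0$.

Let $I_k^i=\mathbf 1[X_k^i\in G]$. Given $X_T,\dots,X_k$, the variables $\big(I_{k-1}^i,\mathbf 1[(k,i)\in S]\big)$ are independent over $i$. We claim that the law of each depends only on $k$ and $I_k^i$, and is the same for both denoisers.

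- For a token in $G$, the denoiser is unchanged and is symmetric under permutations of $G$.
- For a token $z\notin G$, every proposal $a$ lies in $G$. The token moves to $a$, moves to a uniform token, or stays, with probabilities $w_k$, $r_k$ and $1-w_k-r_k$. These do not depend on $z$ or $a$.

Thus $(I,S)$ has the same law as under the forward process from uniform data on $G^W$. In particular, $q_x(S)=p(S)$.

In that forward process, each position is resampled $\sum_k(1-\rho_k)=\sum_k\frac1{T-k+1}\le1+\ln T$ times in expectation. Some resample lands in $G$ with probability at most $W(1+\ln T)|G|/V\le\eta/4$. The first resampling times of the positions are independent and uniform on $\{1,\dots,T\}$, so two coincide with probability at most $W^2/(2T)\le\eta/2$.

It follows that, with probability at least $1-3\eta/4$, every position of our sampler starts outside $G$, enters $G$ at a step of its own, and never changes afterwards. Since $r_k\le1-\rho_k$, some check or refresh has $U\in G$ with probability at most $\eta/4$. Outside these events, each entry into $G$ is a write of the next CoT token. The first write is selected by the marks, which are independent of the seeds, so the $y_1$ drawn there has the correct law. The final workspace holds the whole CoT, and the readout computes its output. $\square$

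## C Proof of Theorem 3.3

Add a constant number $c$ of *flag* tokens, and put $W'=W+c$ and $T=D+1$. Choose disjoint sets $E_0,E_1\subset\mathcal V^c$ of equal size whose union has density $\theta$ in the middle third of the interval $(e^{-K},2\varepsilon)$. Let $\sigma_k=\zeta^{T-k}$ for $1\le k\le T$, with $\zeta\le\frac12$ to be chosen. Then $w_k\ge1-\zeta$ for all $k$.

At step $T$ the denoiser proposes independent uniform tokens. At a step $k<T$ it acts as follows.

1. If the flag lies in $E_0\cup E_1$, it proposes the current workspace.
2. Otherwise it keeps the flag and applies step $T-k$ of the overwrite machine to the other tokens. At $k=T-1$ it uses $Z_0$ in place of their contents.
3. It then replaces each proposal, independently with probability $\zeta$, by a uniform token.

The readout returns $b$ if the flag lies in $E_b$, and the machine's answer otherwise.

At step $T$ every mark is a write or a refresh, so $X_{T-1}$ is uniform and independent of $X_T$. With probability at least $1-2W'T\zeta$, independently of $X_{T-1}$, every later pair is a write whose proposal was not replaced. On that event the answer is wrong only if the flag lies in the wrong set $E_b$. The error is therefore at most $\theta/2+2W'T\zeta$.

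The changes at step $T$ have the forward law. They are independent of $X_{T-1}$, and hence of the remaining changes $S'$. Thus $\mathcal L_{\rm when}(x)=D_{\rm KL}(p(S')\,\|\,q_x(S'))$. We have
$$q_x(S'=\emptyset)\ge\theta(1-2W'T\zeta),\qquad p(S'\ne\emptyset)\le W'\sigma_{T-1}=W'\zeta .$$
At each pair with $k<T$, every token has conditional probability at least $w_k\zeta/V\ge\zeta/(2V)$. So every value of $S'$ has probability at least $(\zeta/2V)^{W'T}$ under $q_x$. Using $p\ln(p/q)\le p\ln(1/q)$ in each term,
$$
\mathcal L_{\rm when}(x)\le\ln\frac1{\theta(1-2W'T\zeta)}+W'^2T\zeta\ln\frac{2V}\zeta .
$$
For a sufficiently small inverse-polynomial $\zeta$, this is at most $K$ and the error is at most $\varepsilon$. $\square$

## D Proof of Theorem 3.4

**Below the threshold.** Let $\kappa=(e^{-K}-2\varepsilon)/2>0$, and take $B=O(W\log V)$ from (3) with $\eta=\kappa$. Write answers as signs, and let $\chi(x)$ be the correct one. For a tape $\omega$, let $Y_\omega(x)$ be the model's answer if the transcript has at most $B$ bits, and zero otherwise. For every $x$,
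$$\mathbb E_\omega[Y_\omega(x)\chi(x)]\ge\Pr[Y_\omega(x)\ne0]-2\varepsilon\ge\kappa.\tag{4}$$

In the first two rows $B=O(\log n)$. By Lemma A.3(a), enumerating transcripts computes $Y_\omega$ in $\mathcal C$. As in [9], Hoeffding's inequality and a union bound give $O(n)$ tapes over which the average of $Y_\omega(x)\chi(x)$ is at least $\kappa/2$ for every $x$. Encode the values $1,0,-1$ as $11,10,00$. The sign of the average of $Y_\omega(x)$ is then a majority with a constant relative gap, which is computable in $\mathsf{AC}^0$ [1]. So the language lies in $\mathcal C$. Conversely, the readout alone decides any language in $\mathcal C$, and a sampler with $T=1$ and uniform proposals has zero loss.

In the third row, Lemma A.3(b) computes $Y_\omega$ with $O(w)$ tokens. By (4), a constant number of independent repetitions achieves error $1/3$.

Conversely, take a language in $\mathsf{CoT}[w]$ and reduce its error to $\varepsilon/3$ by repetition. By the same sampling argument, as in [14], there are $O(n)$ deterministic CoTs such that a uniformly chosen one has error at most $2\varepsilon/3$ on every prompt. Store this choice in the first token and apply Theorem 3.2 with $\eta=\varepsilon/3$.

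**Above the threshold.** With its tape fixed, a UDM is an overwrite machine. By [9], the majority over $O(n)$ suitable tapes is correct on every prompt. We treat the rows in turn.

- In the first row, each machine composes polynomially many maps on a set of constant size. Each map is computable in $\mathsf{TC}^0\subseteq\mathsf{NC}^1$, so a balanced tree of compositions places the language in $\mathsf{NC}^1$.
- In the second row, the machines and their majority can be evaluated in logarithmic space with polynomial advice.
- In the third row, run the machines one after another and count votes in one extra token.

The reverse inclusions follow from Theorem 3.3. For the first row we use, as in [20], that $\mathsf{NC}^1$ has polynomial-length branching programs of width five [4]. For the second, we store the configuration of the logarithmic-space machine. In both cases one step is in $\mathsf{AC}^0$. The third row is immediate. $\square$

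## E Proof of Theorem 3.5

**(a)** The Donsker–Varadhan inequality and (T3) give
$$\tfrac{\ln2}2\,\mathbb E_{q_x}c(S)\le\mathcal L_{\rm rev}(x)+\ln\mathbb E_p2^{c(S)/2}\le\mathcal L_{\rm rev}+CW.$$
By Markov's inequality, $c(S)=O((W+\mathcal L_{\rm rev})/\eta)$ with probability at least $1-\eta/2$. Apply Lemma A.2 with $\Lambda=W+\ln(4/\eta)$. With probability at least $1-\eta$, the transcript has at most
$$B=O_\eta\big((W+\sqrt{W\mathcal L_{\rm rev}})\log V\big)\tag{5}$$
bits. Lemma A.3(b) gives the CoT.

**(b)** Let $\zeta=\eta/6$ and $T=\lceil3D/\zeta\rceil+2$. Set $\sigma_{T-1}=\zeta$, and set $\sigma_{k-1}=(1-\frac1{2W})\sigma_k$ for the *middle* steps $2\le k\le T-1$. In these steps,
$$w_k=\frac1{2W},\qquad r_k\le2(\sigma_k-\sigma_{k-1})=\frac{\sigma_k}W,\qquad\mu_k\ge\frac{\sigma_k}{4W}.$$
In particular, the $r_k$ sum to at most $2\zeta$ over the middle steps.

Identify $G=\{1,\dots,D\}\times\Sigma$ with a subset of $\mathcal V$. The *leader* $(d,s)$ is the leftmost workspace token in $G$ with the largest index, or $(0,Z_0)$ if there is none. At step $T$ the denoiser proposes uniform tokens, and at step $1$ it proposes the current workspace. At a middle step every position proposes $(d+1,F(x,d+1,s))$ if $d<D$, and proposes the leader if $d=D$. The readout applies the machine's readout to the leader's state. All of this is in $\mathcal C$.

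We exclude four events.

1. $X_{T-1}$ contains a token of $G$. This has probability at most $W|G|/V\le\eta/4$.
2. A check or refresh in a middle step has $U\in G$. This has probability at most $2\zeta W|G|/V\le\eta/4$.
3. The current leader's position receives a check or refresh in some middle step. This has probability at most $2\zeta$.
4. Fewer than $D$ middle steps contain a write. Each does so independently with probability at least $1-e^{-1/2}>1/3$. By Markov's inequality for the waiting time, this event has probability at most $\zeta$.

Outside these events, every token in $G$ from step $T-1$ onwards has the form $(d,Z_d)$. The leader's index never falls, and it rises in each middle step with a write until it reaches $D$. The error is therefore at most $\eta$.

Let $\lambda_k^i$ be the probability that position $i$ changes at step $k$, given $X_k$. Since $p(S)$ is a product law, the chain rule and convexity give
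$$\mathcal L_{\rm rev}(x)\le\sum_{k,i}\mathbb E_{q_x}D_{\rm KL}\big(\operatorname{Bern}(\lambda_k^i)\,\|\,\operatorname{Bern}(\mu_k)\big).$$
Step $T$ contributes zero. Every other term is at most $\lambda_k^i\ln(\lambda_k^i/\mu_k)+\ln(1/\rho_k)$.

The second parts sum to $W\ln\frac1{1-\zeta}\le W$. The first part vanishes at step $1$. In a middle step $\lambda_k^i\le w_k+r_k\le1/W$, so the first part is at most $\frac1W\ln(4/\sigma_k)$. Finally, $\ln(1/\sigma_k)\le\ln(1/\zeta)+T/W$. Since $D\ge W$,
$$\mathcal L_{\rm rev}\le W+T\ln(4/\zeta)+T^2/W=O_\eta(D^2/W).\qquad\square$$

## F Proof of Theorem 3.6

Parity has an $\mathsf{AC}^0$ overwrite machine with one bit and $n$ steps. The two constructions therefore follow from Theorems 3.3 and 3.5(b).

For the lower bounds we use Håstad's theorem [7]: for fixed $d$, an unbounded-fan-in AND/OR circuit of depth $d$ and size $s$ has correlation at most $2^{-\Omega(n/\log^{d-1}s)}$ with parity. We fix a transcript to obtain such a circuit, much as Zhang et al. [19] fix a CoT string.

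Inequality (4) holds with a constant $\kappa>0$ in both parts. In (a) the budget is $B=O(W\log V)$. In (b) it is given by (5), with $\eta=\kappa=(1-2\varepsilon)/2$. Averaging over uniform $x$ gives a tape with $\mathbb E_x[Y_\omega(x)\chi(x)]\ge\kappa$.

By Lemma A.3(a), $Y_\omega$ is a signed sum of at most $2^{B+2}$ indicators of the form "the transcript is $\tau$ and the answer is $b$". These are $\mathsf{AC}^0$ circuits with common size and depth bounds. Since $\mathbb E\chi=0$, each such indicator $g$ satisfies
$$|\mathbb E[g\chi]|=\tfrac12\,|\mathbb E[(-1)^g\chi]|\le2^{-n/\log^{O(1)}n}.$$
Hence $B\ge n/\log^{O(1)}n$. Both bounds follow because $\log V=O(\log n)$. $\square$

## G Proof of Theorem 3.7

The proofs of Theorems 3.1 and 3.5(a) use only (T1)–(T3), so it suffices to construct a tape with these properties. Constants below depend only on $R$. We need two estimates on the posterior.

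**A token rarely moves in a short step.** Choose $\lambda$ larger than every exit rate and let $J=I+R/\lambda$, so that
$$P_u=e^{-\lambda u}\sum_{m\ge0}\frac{(\lambda u)^m}{m!}J^m.$$
The matrix $J$ has a positive diagonal, so $J^{V}$ and $J^{V-1}$ have the same support. Hence $J^m\le C_0J^{m-1}$ entrywise for all $m\ge V$, for some constant $C_0$.

In the sum, the derivative of a term with $m<V$ is at most $V/u$ times that term. For $m\ge V$, it is at most $\lambda C_0$ times the preceding term. Thus $\partial_u\ln P_u(a,z)\le O(\max\{1,1/u\})$ for admissible $a$. Also $P_\Delta(z,z)\ge e^{-\lambda\Delta}$. For a large enough constant $C_3\ge2$, it follows that
$$1-b_k(z\mid z,a)\le\bar w_k:=\min\Big\{1,\frac{C_3\Delta_k}{\min\{1,u_k\}}\Big\}.\tag{6}$$
Indeed, if $u_{k-1}\ge u_k/2$ we integrate the derivative bound, and otherwise $\bar w_k=1$.

**At high noise a recurrent token rarely depends on the proposal.** Let $u_k>1$, and let $z$ lie in a closed class with stationary law $\pi$, extended by zero outside the class. For some $\gamma>0$ we have $P_u=P_\infty+O(e^{-\gamma u})$.

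Let $a$ be admissible, and let $h_a>0$ be its probability of absorption in this class. Then $P_\infty(a,y)=h_a\pi_y$ for every $y$ that can reach $z$. Moreover, $P_u(a,z)$ is bounded below on $[1,\infty]$. Consequently
$$b_k(y\mid z,a)=P_{\Delta_k}(y,z)\big(\pi_y/\pi_z+O(e^{-\gamma u_{k-1}})\big).$$
For $y\ne z$ we have $P_{\Delta_k}(y,z)=O(\min\{1,\Delta_k\})$. So each such entry varies with $a$ by $O(e^{-\gamma u_{k-1}}\min\{1,\Delta_k\})$. Since the entries sum to one, the same holds for $y=z$. For a constant $C_4$, we obtain
$$\sum_y\min_ab_k(y\mid z,a)\ge1-\bar v_k,\qquad\bar v_k:=\min\big\{1,\,C_4e^{-\gamma u_{k-1}}\min\{1,\Delta_k\}\big\}.\tag{7}$$
When $\bar v_k<1$, let $\nu_{k,z}$ be the normalization of $\min_ab_k(\cdot\mid z,a)$. It is supported on the class of $z$, because $a=z$ is admissible.

**The tape.** By (6), the posterior is a mixture of staying, with weight $1-\bar w_k$, and a residual law. By (7), for recurrent $z$ and $u_k>1$, it is also a mixture of $\nu_{k,z}$, with weight $1-\bar v_k$, and a residual law. The tape treats the positions independently, as follows.

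- Steps with $u_k>1$ have level zero. Until the first check at a position, each pair is a check with probability $\bar v_k$. At the other pairs, $\Phi$ and the default both send each recurrent $z$ to the same sample from $\nu_{k,z}$. The token therefore stays recurrent until its first check.
- After that check, each remaining pair with $u_k>1$ is a check with probability $\bar w_k$. At the other pairs the token stays.
- Steps with $u_k\le1$ have level $\lfloor\log(1/u_k)\rfloor$. Each pair is a write with probability $\bar w_k$. At the other pairs the token stays.

At a check or write, $\Phi(z,a)$ is drawn from the corresponding residual law. All defaults not specified above are the identity, and values at arguments that cannot occur are arbitrary. This realizes the sampler. Property (T1) holds because $V$ is fixed.

Among steps with $u_k\le1$, the $\Delta_k$ on level $j$ sum to at most $2^{-j}$. Hence the $\bar w_k$ sum to at most $2C_3$ on each level, which is the write part of (T2). In the forward process, a position changes only at ticks of a rate-$\lambda$ Poisson clock, and these clocks are independent of each other and of the data. Therefore
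$$\mathbb E_p2^{c(S)/2}\le\exp\Big(\lambda W\sum_{j\ge1}2^{-j/2}\Big),$$
which is (T3).

It remains to count checks. For each integer $m\ge0$, the quantities $\min\{1,\Delta_k\}$ with $u_{k-1}\in[m,m+1)$ sum to at most $2$. So the first check at a position has $u_{k-1}\in[m,m+1)$ with probability $O(e^{-\gamma m})$. Given this first check, the later checks are independent, with total mean at most $C_3(m+1)$. The number $N_i$ of checks at position $i$ thus satisfies
$$\mathbb Ee^{tN_i}\le1+\sum_{m\ge0}O(e^{-\gamma m})\exp\big(t+(e^t-1)C_3(m+1)\big)=O(1)$$
for a small constant $t>0$. The $N_i$ are independent. By Markov's inequality, $\Pr[\sum_iN_i>C\Lambda]\le e^{-\Lambda}$ for all $\Lambda\ge W$ and a large enough $C$. This completes (T2) and the proof. $\square$
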